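\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mcol}{\mu_{\mathrm{col}}}
\newcommand{\mrow}{\mu_{\mathrm{row}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{On the exact order of the distance from incoherent matrices\\ to low-rank matrices in the maximum norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum-norm distance from a matrix to the set of rank-$r$ matrices can be bounded in terms of its size, rank, spectral norm and two coherences (Budzinskiy, 2023). We improve this bound and prove that the new one is optimal, up to absolute constants, for all values of these parameters. The gain is polynomial when $r$ is close to the rank of the matrix. We also find the order of the distance for square matrices with random singular vectors, for every spectrum and every $r$.
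\end{abstract}

\section{Introduction}

Let $X\in\R^{m\times n}$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$. By the Eckart--Young--Mirsky theorem, its distance to the matrices of rank at most $r$ is $\sigma_{r+1}$ in the spectral norm $\|\cdot\|_2$ and
\[
\tau_r=\Big(\sum_{j>r}\sigma_j^2\Big)^{1/2}
\]
in the Frobenius norm $\|\cdot\|_F$. In the maximum norm $\|X\|_{\max}=\max_{i,j}|X(i,j)|$, the singular values do not determine the distance
\[
d_r(X)=\min\{\|X-Y\|_{\max}:\rank Y\le r\}.
\]
They do imply $d_r(X)\ge\tau_r/\sqrt{mn}$, and cross approximation gives $d_r(X)\le2\sigma_{r+1}$ for $m,n\ge2r-1$ \cite{OZ}. Ullrich \cite{Ullrich} recently refined the upper bound using Hilbert numbers. For the identity matrix, neither of these upper bounds decays with $r$.

Random embeddings give decay without any assumption on the spectrum \cite{SS,ALSV,UT}; see \cite{Bud2} for the history. Budzinskiy showed how the resulting estimate depends on the singular subspaces. Let $X=U\Sigma V^T$ be the thin singular value decomposition of a rank-$k$ matrix, and let $u_i^T$ and $v_j^T$ be the rows of $U$ and $V$. The \emph{coherences} of $X$ are
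\[
\mcol=\frac mk\max_i\|u_i\|^2\in[1,m/k],\qquad \mrow=\frac nk\max_j\|v_j\|^2\in[1,n/k].
\]

\begin{theorem}[{\cite[Theorem~3.4]{Bud}}]\label{t:bud}
If $X\in\R^{m\times n}$ has rank $k$, $\varepsilon\in(0,1]$ and $k\ge r\ge C\log(4mn)/\varepsilon^2$, then
\begin{equation}\label{e:form}
d_r(X)\le\varepsilon\,\frac{k}{\sqrt{mn}}\sqrt{\mcol\mrow}\,\|X\|_2 .
\end{equation}
\end{theorem}

The best admissible $\varepsilon$ that we know from the literature comes from the dual form of an inequality of Carl and Pajor.

\begin{theorem}[\cite{CP}]\label{t:cp}
If the rows of $A\in\R^{m\times k}$ and $B\in\R^{n\times k}$ have norm at most one and $1\le r\le\min\{m,n\}$, then $d_r(AB^T)\le C\sqrt{\log(e\min\{m,n\}/r)/r}$.
\end{theorem}

For $m=n$ this is also the bipartite Johnson--Lindenstrauss lemma of Alon and Klartag \cite[Theorem~1.2]{AK}, and Jain \cite{Jain} proved that the factors of the approximant can be taken to have bounded rows. The known lower bounds do not identify the best $\varepsilon$ in \eqref{e:form}. Those in \cite{LN,AK} concern Euclidean embeddings rather than arbitrary rank-$r$ matrices, the one in \cite{GG} uses a whole Euclidean ball of columns, and the bound for the identity \cite{Alon} loses a factor $\log(1/\varepsilon)$ in the rank.

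\subsection{Contributions and outline}

We determine the best $\varepsilon$ in \eqref{e:form}. For $1\le r<k$, put
\[
M=\frac m{\mcol},\qquad N=\frac n{\mrow},\qquad \ell(x)=\min\Big\{r,\log\frac{ex}r\Big\},
\]
and let $\ell_-=\ell(\min\{M,N\})$ and $\ell_+=\ell(\max\{M,N\})$. Theorem~\ref{t:upper} shows that \eqref{e:form} holds with $\varepsilon=C\varepsilon_r$, where
\begin{equation}\label{e:eps}
\varepsilon_r=\varepsilon_r(k,M,N)=\sqrt{\frac{\ell_-}{r}}\cdot\sqrt{\frac{k-r+\ell_+}{k}} .
\end{equation}
Theorem~\ref{t:lower} gives a matching lower bound for all $m,n,k,r$ and all coherences, the latter being prescribed up to a factor of two.

Each factor in \eqref{e:eps} improves on Theorems~\ref{t:bud} and~\ref{t:cp}. The first replaces the size of the matrix by $\min\{M,N\}$. The second has no counterpart in those theorems. It never exceeds one and can be of order $k^{-1/2}$. Most of the work goes into showing that the product of the two factors is necessary however small $k-r$ is.

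The example that motivates Theorem~\ref{t:bud} in \cite{Bud} has random column and row spaces. Theorem~\ref{t:random} shows that an $n\times n$ matrix with random singular vectors and any prescribed spectrum typically satisfies
\[
d_r(X)\asymp\frac1n\Big(\tau_r\sqrt{\log\frac{en}r}+\sigma_{r+1}\log\frac{en}r\Big).
\]
This includes random orthogonal matrices, which \cite{Bud} names as a limitation of Theorem~\ref{t:bud}.

The upper bound is proved in Section~\ref{s:upper} and the lower bound in Sections~\ref{s:bu} and~\ref{s:count}. Section~\ref{s:random} treats random singular vectors.

Throughout, $c,C$ and their indexed versions are positive absolute constants, and $\asymp$ means equality up to such constants. We write $\|\cdot\|$ for the Euclidean norm, $\col A$ for the column space of $A$, and $\Pi_W$ for the orthogonal projector onto $W$. Gaussian vectors and matrices have independent standard entries, and $g$ is a Gaussian vector. An \emph{isometry} is a matrix with orthonormal columns; it is \emph{Haar} if it is uniformly distributed.

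\section{Upper bound based on the Gaussian correlation inequality}\label{s:upper}

We use the following standard facts \cite{DS,LT}. If $f$ is 1-Lipschitz, then $f(g)$ has variance at most one, and each of the events $\pm(f(g)-\E f(g))\ge t$ has probability at most $e^{-t^2/2}$. For $g\in\R^p$ we have $\max\{p-1,2p/\pi\}\le(\E\|g\|)^2\le p$. For a Gaussian $p\times s$ matrix with $p\ge s$, each of the bounds $\sigma_s\ge\sqrt p-\sqrt s-t$ and $\sigma_1\le\sqrt p+\sqrt s+t$ fails with probability at most $e^{-t^2/2}$. We also need two deeper results.

\begin{theorem}[\cite{Royen}]\label{t:gci}
For closed, origin-symmetric convex sets $Q_1,\dots,Q_n$, we have $\Pr\{g\in\bigcap_jQ_j\}\ge\prod_j\Pr\{g\in Q_j\}$.
\end{theorem}

\begin{theorem}[\cite{Gordon}]\label{t:gordon}
Let $T\subset\R^k$ be a nonempty set of unit vectors and $w(T)=\E\sup_{z\in T}g^Tz$. If $\Gamma\in\R^{p\times k}$ and $g'\in\R^p$ are Gaussian, then $\E\inf_{z\in T}\|\Gamma z\|\ge\E\|g'\|-w(T)$.
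\end{theorem}

To approximate $AB^T$, we look for a subspace of dimension $k-r$ with two properties. It should cut the symmetric convex hull of the rows of $A$ in a small set, and the rows of $B$ should have short projections onto it. The second property may be exponentially unlikely, but failure of the first is less likely still.

\begin{lemma}\label{l:corr}
Let $b_1,\dots,b_n\in\R^k$ satisfy $\|b_j\|\le1$ and $\sum_j\|b_j\|^2\le N$, where $N\ge r$. Put $t_N=\sqrt{2\log(400N/r)}$. For a Gaussian $G\in\R^{k\times s}$,
\[
\Pr\big\{\max\nolimits_j\|G^Tb_j\|\le\sqrt s+t_N\big\}\ge e^{-r/200}.
\]
\end{lemma}
\begin{proof}
Discard the zero vectors. By concentration, the $j$th inequality fails with probability
\[
p_j\le e^{-t_N^2/(2\|b_j\|^2)}\le\|b_j\|^2e^{-t_N^2/2}=\|b_j\|^2\frac r{400N}.
\]
Here we used $t_N^2\ge2$ and $e^{1-x}\le1/x$ for $x=\|b_j\|^{-2}\ge1$. By Theorem~\ref{t:gci}, all the inequalities hold with probability at least $\prod_j(1-p_j)\ge e^{-2\sum_jp_j}\ge e^{-r/200}$.
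\end{proof}

The next lemma is a weighted form of the Carl--Pajor inequality. Its proof combines a correlation inequality with a bound for random sections, as in \cite{AK}. This use of correlation inequalities goes back to Gluskin \cite{Gluskin}.

\begin{lemma}\label{l:section}
Let $a_1,\dots,a_m\in\R^k$ satisfy $\|a_i\|\le1$ and $\sum_i\|a_i\|^2\le M$, where $1\le r<k\le M$. Let $\mathcal K$ be the convex hull of the $\pm a_i$, and let $S\subset\R^k$ be a uniformly random subspace of dimension $k-r$. With probability at least $1-e^{-r/8}$, every $z\in\mathcal K\cap S$ satisfies $\|z\|\le C\sqrt{\ell(M)/r}$.
\end{lemma}
\begin{proof}
Let $Q=\{y:\max_i|a_i^Ty|\le1+t_M\}$. Lemma~\ref{l:corr} gives $\Pr\{g\in Q\}\ge e^{-r/200}$, so concentration forces $\E\dist(g,Q)\le\sqrt r/10$. Put $\eta=10(1+t_M)/\sqrt r$, and let $T$ be the set of unit vectors in $\eta^{-1}\mathcal K$. For $z\in T$ we have $g^Tz\le\sqrt r/10+\dist(g,Q)$.

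If $T$ is nonempty, it follows that $w(T)\le\sqrt r/5$, and Theorem~\ref{t:gordon} gives $\E\min_{z\in T}\|\Gamma z\|\ge\sqrt r/2$ for a Gaussian $\Gamma\in\R^{r\times k}$. This minimum is 1-Lipschitz in $\Gamma$, so $S=\ker\Gamma$ misses $T$ with probability at least $1-e^{-r/8}$. Whenever $S$ misses $T$, the vectors in $\mathcal K\cap S$ have norm at most $\min\{1,\eta\}$.
\end{proof}

\begin{theorem}\label{t:upper}
Let $1\le r<k\le\min\{M,N\}$. Suppose that the rows of $A\in\R^{m\times k}$ and $B\in\R^{n\times k}$ have norm at most one, $\|A\|_F^2\le M$ and $\|B\|_F^2\le N$. Then $d_r(AB^T)\le C\varepsilon_r(k,M,N)$. In particular, every $X\in\R^{m\times n}$ of rank $k$ satisfies
\[
d_r(X)\le C\sqrt{\frac{\ell_-\,(k-r+\ell_+)}{rk}}\cdot\frac k{\sqrt{mn}}\sqrt{\mcol\mrow}\,\|X\|_2,
\]
where $\ell_\pm$ are computed from $M=m/\mcol$ and $N=n/\mrow$.
\end{theorem}
\begin{proof}
By transposition, assume $M\le N$. Let $a_i^T$ and $b_j^T$ be the rows of $A$ and $B$, and put $s=k-r$. We claim that some $s$-dimensional subspace $S$ satisfies both the conclusion of Lemma~\ref{l:section} and
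\begin{equation}\label{e:proj}
\max_j\|\Pi_Sb_j\|\le C\sqrt{(s+\ell(N))/k}.
\end{equation}
If $r<80$, or $r\le k/2$, or $\ell(N)=r$, then $(s+\ell(N))/k\ge1/80$ and \eqref{e:proj} holds for every $S$. Otherwise, take $S=\col G$ for a Gaussian $G\in\R^{k\times s}$. Since $s<k/2$, we have $\sigma_s(G)\ge\sqrt k/8$ except with probability $e^{-k/72}$, and then $\|\Pi_Sb_j\|\le8\|G^Tb_j\|/\sqrt k$. As $e^{-r/200}>e^{-r/8}+e^{-k/72}$, this event and those of Lemmas~\ref{l:corr} and~\ref{l:section} can occur together. The claim follows because $t_N\le C\sqrt{\ell(N)}$.

The space $W=AS^\perp$ has dimension at most $r$, and $x\perp W$ if and only if $A^Tx\in S$. By duality,
\[
\min_{y\in W}\|Ab_j-y\|_\infty=\max_{\|x\|_1\le1,\ x\perp W}x^TAb_j=\max_{z\in\mathcal K\cap S}z^T\Pi_Sb_j\le C\varepsilon_r.
\]
Approximating every column of $AB^T$ from $W$ proves the first statement. For the second, take $A=\sqrt{M/k}\,U$ and $B=\sqrt{N/k}\,V\Sigma/\|X\|_2$.
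\end{proof}

Two examples show the size of the gain. For $m=n=2k$ and $r=k-1$, Theorem~\ref{t:cp} allows $\varepsilon\asymp k^{-1/2}$ in \eqref{e:form}, whereas $\varepsilon_r\asymp k^{-1}$. For $r\asymp k\asymp\min\{M,N\}$, we have $\varepsilon_r\le Ck^{-1/2}$ however large the matrix is, whereas Theorems~\ref{t:bud} and~\ref{t:cp} give no decay once $m,n\ge e^k$.

\section{Lower bound based on the Borsuk--Ulam theorem}\label{s:bu}

The Borsuk--Ulam theorem states that a continuous odd map from the unit sphere of a Euclidean space to a space of smaller dimension has a zero. Its use for widths is classical and is due to Krein, Krasnosel'skii, Milman and Tikhomirov; see \cite{Pinkus}. We need the following form, where $\nu^*$ denotes the dual of a norm $\nu$.

\begin{lemma}\label{l:bu}
Let $\nu$ be a norm on $\R^p$, let $A\in\R^{p\times k}$ satisfy $\nu(Ay)\ge\|y\|$ for all $y$, and let $W\subset\R^p$ be a subspace. Every subspace $S\subset\R^k$ with $\dim S>\dim W$ contains a unit vector $A^Tx$ with $x\perp W$ and $\nu^*(x)\le2$.
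\end{lemma}
\begin{proof}
By the Hahn--Banach theorem, each unit vector $z_0$ equals $A^Tx_0$ with $\nu^*(x_0)\le1$. For $z$ near $z_0$, the vector $x_0+A(A^TA)^{-1}(z-z_0)$ is a preimage of $z$ of dual norm at most two. A partition of unity gives a continuous map $\psi$ on the sphere with $A^T\psi(z)=z$ and $\nu^*(\psi(z))\le2$. Passing to $(\psi(z)-\psi(-z))/2$ makes it odd. Apply the Borsuk--Ulam theorem to $\Pi_W\psi$ on the unit sphere of $S$.
\end{proof}

The next lemma converts this intersection property into a bound on average. It is similar in spirit to Gromov's Gaussian waist theorem \cite{Gromov}.

\begin{lemma}\label{l:waist}
Let $T=-T\subset\R^d$ be a set of unit vectors that meets every subspace of dimension $h+1\le d$. If $\Lambda$ is invertible and $\|\Lambda\|_2\le1$, then
$\big(\E\sup_{z\in T}z^T\Lambda g\big)^2\ge\|\Lambda\|_F^2-h-3$.
\end{lemma}
\begin{proof}
The cone $\mathcal C=\R T$ satisfies $\dist(y,\mathcal C)^2=\|y\|^2-\sup_{z\in T}(z^Ty)^2$. The set $T'$ of unit vectors in $\Lambda^{-1}\mathcal C$ meets the kernel of every $(d-h-1)\times d$ matrix. Hence $w(T')^2\ge d-h-2$ by Theorem~\ref{t:gordon}, and
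\[
\E\dist(\Lambda g,\mathcal C)^2\le\E\dist(g,\Lambda^{-1}\mathcal C)^2\le d-w(T')^2\le h+2.
\]
Thus $\sup_{z\in T}z^T\Lambda g$ has second moment at least $\|\Lambda\|_F^2-h-2$. Its variance is at most one.
\end{proof}

We recall two more standard facts. First, let $V\in\R^{n\times k}$ be Haar with $k<n$, and let $f$ be 1-Lipschitz in the Frobenius norm. Concentration on $SO(n)$ \cite[Chapter~5]{Meckes} gives
\begin{equation}\label{e:conc}
\Pr\{|f(V)-\E f(V)|\ge t\}\le2e^{-cnt^2}.
\end{equation}
For $k=n$, this remains true for $t\ge2$, because changing the sign of a column exchanges the two components of $O(n)$ and moves $V$ by two.

Second, consider the matrices of a fixed size at most $p\times p$ that have rank at most $s$ and spectral (or Frobenius) norm at most one. For $\delta\le1$, they can be partitioned into
\begin{equation}\label{e:net}
\text{at most }(C/\delta)^{2ps}\text{ sets of diameter at most }\delta
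\end{equation}
in the same norm. This follows by taking volumetric nets for the two factors of a rank factorization.

Let $\nu_k(y)$ be the mean of the $k$ largest absolute values of the entries of $y\in\R^p$. For a vector or a matrix, let $\|\cdot\|_{(q)}$ be the $q$th root of the mean of the $q$th powers of the absolute values of its entries. This norm increases with $q$ and is at most $\|\cdot\|_{\max}$. H\"older's inequality and duality give
\begin{equation}\label{e:nu}
\nu_k(y)\le\frac{\|y\|}{\sqrt k},\qquad\|x\|\le\frac{\nu_k^*(x)}{\sqrt k},\qquad\nu_k(y)\le(p/k)^{1/q}\|y\|_{(q)}.
\end{equation}
The following is a variant of the known bound for the inradius of a random polytope \cite{Gluskin}.

\begin{lemma}\label{l:frame}
Let $U\in\R^{m\times k}$ be Haar, let $C_0k\le p\le m$, and let $A$ consist of the first $p$ rows of $4\sqrt{m/\log(p/k)}\,U$. With probability at least $0.99$,
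\begin{equation}\label{e:frame}
\|A\|_2\le\sqrt p\qquad\text{and}\qquad\nu_k(Ay)\ge\|y\|\quad\text{for all }y.
\end{equation}
\end{lemma}
\begin{proof}
Write $U=G(G^TG)^{-1/2}$ with $G$ Gaussian, and let $G_p$ consist of the first $p$ rows of $G$. Put $K=p/k$ and $t=\frac12\sqrt{\log K}$. For large $K$, a Gaussian variable exceeds $t$ with probability at least $K^{-1/4}$. By the Vapnik--Chervonenkis bound \cite[Section~8.3]{Ver}, the supremum over half-spaces of the difference between the empirical measure of the rows of $G_p$ and the Gaussian measure has mean at most $CK^{-1/2}$.

So, except with probability $CK^{-1/4}$, for every unit $y$ at least $pK^{-1/4}/2\ge k$ entries of $G_py$ exceed $t$. Except with probability $3e^{-cp}$, the singular values of $G$ lie in $[\sqrt m/2,2\sqrt m]$ and $\|G_p\|_2\le2\sqrt p$. These facts give $\nu_k(Ay)\ge\|y\|$ and $\|A\|_2\le16\sqrt{p/\log K}$. Take $C_0$ large.
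\end{proof}

We come to the main step. When $\Sigma=I$, a union bound over all $r$-dimensional subspaces of $\R^p$ costs about $e^{pr}$, while concentration only supplies an exponent proportional to $k-r$. We show that an accurate subspace is close to a fixed one in all but a few directions. This makes the union bound affordable.

\begin{lemma}\label{l:key}
Let $1\le r<k$, $p=Kk$ with $K\ge C_0$, $n\ge K^6k$ and $q\ge\log K$. Let $A\in\R^{p\times k}$ satisfy \eqref{e:frame}, and let $\Sigma=\diag(\sigma_1,\dots,\sigma_k)$ have positive nonincreasing entries with $\tau_r^2\ge12\sigma_{r+1}^2$. If $V\in\R^{n\times k}$ is Haar, then with probability at least $0.99$ every $Y$ of rank at most $r$ satisfies
\[
\|A\Sigma V^T-Y\|_{(q)}\ge c\,\tau_r/\sqrt n .
\]
\end{lemma}
\begin{proof}
Normalize $\sigma_{r+1}=1$, and write $\tau=\tau_r$, $\nu=\nu_k$ and $s=\lceil K^3\tau^2\rceil$. Split $B=A\Sigma=[B'\ B'']$ and $V=[V'\ V'']$ after the $r$th column. Then $\|B''\|_2\le\sqrt p$ and $\|B''\|_F\le\tau\sqrt p$. Regard $\R^r$ as the span of the first $r$ coordinate vectors of $\R^k$. Call a triple $(H,D,W)$ \emph{admissible} if
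\begin{itemize}
\item $H\subset\R^r$ and $W\subset\R^p$ are subspaces with $\dim H\ge r-s$ and $\dim W\le r+\tau^2/4$;
\item $D=[D'\ B'']$, where $\|D'\|_2\le2\sqrt p$ and $D\Pi_H=0$;
\item $\col(B-D-Z)\subset W$ for some $Z=Z\Pi_H$ with $\|Z\|_2\le\sqrt k/K$.
\end{itemize}
This notion does not involve $V$.

\emph{Step 1: an accurate approximant gives an admissible triple.} Suppose that $\rank Y\le r$ and that $E=BV^T-Y$ satisfies $\|E\|_{(q)}\le\tau/\sqrt n$. Then $F=EV'=B'-YV'$ has $\|F\|_F\le\|E\|_F\le\tau\sqrt p$. Split its singular value decomposition as $F=F_0+D'+Z'$, cutting after the terms numbered $\lfloor\tau^2/4\rfloor$ and $s$. Some parts may be empty. Since $\sigma_j(F)\le\tau\sqrt{p/j}$, we have $\|D'\|_2\le2\sqrt p$ and $\|Z'\|_2\le\sqrt k/K$.

Let $H$ be the orthogonal complement in $\R^r$ of the first $\min\{s,r\}$ right singular vectors. Put $D=[D'\ B'']$, $Z=[Z'\ 0]$ and $W=\col Y+\col F_0$. The triple is admissible because $B-D-Z=[YV'+F_0\ \ 0]$. Moreover,
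\begin{equation}\label{e:split}
E=(D+Z)V^T+R,\qquad\col R\subset W,\qquad\|R\|_F\le3\tau\sqrt p,\qquad\|Z\|_F\le\tau\sqrt p.
\end{equation}

\emph{Step 2: every admissible triple satisfies $\E\dist_\nu(Dg,W)\ge\tau/5$.} The matrix $\Lambda=\diag(1,\dots,1,\sigma_{r+1},\dots,\sigma_k)$ is the identity on $H$ and preserves $H^\perp\subset\R^k$. Let $T$ be the set of unit vectors $z\in H^\perp$ such that $\Lambda z=D^Tx$ for some $x\perp W$ with $\nu^*(x)\le3$. Put $h=\lfloor r+\tau^2/4\rfloor-\dim H$. Since $\tau^2\le k-r$, we have $h+1\le\dim H^\perp$.

Let $S\subset H^\perp$ have dimension $h+1$. Lemma~\ref{l:bu} applies to $B\Lambda^{-1}$ and gives a unit vector $y=\Lambda^{-1}B^Tx\in S\oplus H$ with $x\perp W$ and $\nu^*(x)\le2$. Admissibility gives $\Lambda y=D^Tx+Z^Tx$, and the two terms lie in $H^\perp$ and $H$, respectively. Hence $\Lambda\Pi_{H^\perp}y=D^Tx$, while $\|\Pi_Hy\|=\|Z^Tx\|\le2/K$ by \eqref{e:nu}. Normalizing $\Pi_{H^\perp}y$ therefore produces a point of $T\cap S$.

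The restriction of $\Lambda$ to $H^\perp$ has squared Frobenius norm $r-\dim H+\tau^2$. Lemma~\ref{l:waist}, applied in $H^\perp$, gives
\[
\Big(\E\sup_{z\in T}z^T\Lambda g\Big)^2\ge\tfrac34\tau^2-3\ge\tfrac12\tau^2.
\]
For $z\in T$ we have $z^T\Lambda g=x^TDg\le3\dist_\nu(Dg,W)$, which proves the claim.

\emph{Step 3: concentration for a fixed admissible triple.} Define
\[
\Phi(V)=\min_Z\sum_{j=1}^n\dist_\nu\big((D+Z)v_j,W\big),
\]
where the minimum is over all $Z=Z\Pi_H$ with $\|Z\|_2\le\sqrt p$ and $\|Z\|_F\le\tau\sqrt p$. Each $v_j$ is distributed as the first $k$ coordinates of a uniform unit vector in $\R^n$. By homogeneity and Step~2, $\E\dist_\nu(Dv_j,W)\ge\tau/(5\sqrt n)$.

Condition on $V\Pi_{H^\perp}$, which determines all the $Dv_j$. Choose $x_j\perp W$ with $\nu^*(x_j)\le1$ and $x_j^TDv_j=\dist_\nu(Dv_j,W)$. The matrix $\Psi=[x_1\cdots x_n]$ has $\|\Psi\|_F^2\le n/k$, and
\[
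\Phi(V)\ge\sum_j\dist_\nu(Dv_j,W)-\tau\sqrt p\,\|\Psi V\Pi_H\|_F.
\]
For a unit $y\in H$, the vector $Vy$ is conditionally uniform on the unit sphere of a space of dimension $n-k+\dim H$. The conditional mean of $\|\Psi V\Pi_H\|_F^2$ is thus at most $\frac nk\cdot\frac{\dim H}{n-k+\dim H}\le1$. Consequently, $\E\Phi\ge\tau\sqrt n/5-\tau\sqrt p\ge\tau\sqrt n/6$.

Since $\|D+Z\|_2\le4\sqrt p$, the function $\Phi$ is $4\sqrt{Kn}$-Lipschitz by \eqref{e:nu}. Now \eqref{e:conc} gives
\begin{equation}\label{e:one}
\Pr\{\Phi(V)<\tau\sqrt n/12\}\le2\exp(-cn\tau^2/K)\le2\exp(-cK^5k\tau^2).
\end{equation}

\emph{Step 4: the admissible triples have a small net.} Take an admissible triple, and $Z$ as in its definition. For $y\in H$ we have $By-Zy\in W$ and $\|By\|\ge\sqrt k\,\nu(By)\ge\sqrt k\|y\|$. Hence $\dist(By,W)\le\|By\|/K$. It follows that $W_1=\Pi_W(BH)$ has the same dimension as $H$ and $BH$, and that $\|\Pi_{W_1}-\Pi_{BH}\|_2\le1/K$. So $\Pi_W-\Pi_{\col B'}$ is within $1/K$ of
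\[
(\Pi_W-\Pi_{W_1})-(\Pi_{\col B'}-\Pi_{BH}).
\]
This difference of two orthogonal projectors has norm at most one and rank at most $3s$. The matrices $\Pi_{\R^r}-\Pi_H$ and $D'/(2\sqrt p)$ have norm at most one and rank at most $s$.

Apply \eqref{e:net} to these three matrices, in the spectral norm and with $\delta=K^{-3}$. The admissible triples fall into at most
\[
\exp(Cps\log K)\le\exp(CK^4k\tau^2\log K)
\]
classes, and any two triples in one class satisfy
\begin{equation}\label{e:close}
\|\Pi_H-\Pi_{\tilde H}\|_2\le\frac1K,\qquad\|\Pi_W-\Pi_{\tilde W}\|_2\le\frac3K,\qquad\|D-\tilde D\|_F\le2\delta\sqrt{2sp}\le\frac{\tau\sqrt p}K.
\end{equation}
Fix a representative of each class. By \eqref{e:one}, if $C_0$ is large, then with probability at least $0.99$ all the representatives have $\Phi(V)\ge\tau\sqrt n/12$.

\emph{Step 5: conclusion.} Fix such a $V$ and any $Y$ as in Step~1. Let $(\tilde H,\tilde D,\tilde W)$ represent its triple, and put $\tilde Z=Z\Pi_{\tilde H}$. By \eqref{e:split} and \eqref{e:close},
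\[
\big\|(\tilde D+\tilde Z)V^T+\Pi_{\tilde W}R-E\big\|_F\le11\tau\sqrt p/K.
\]
Use $\tilde Z$ in the minimum that defines $\Phi$ for the representative. By \eqref{e:nu},
\[
\tau\sqrt n/12\le\Phi(V)\le en\|E\|_{(q)}+11\tau\sqrt{n/K}.
\]
For large $C_0$, this gives $\|E\|_{(q)}\ge\tau/(24e\sqrt n)$.
\end{proof}

\begin{theorem}\label{t:haar}
Let $1\le r<k\le m\le n$ and $q\ge2\log(en/k)$. Let $X=U\Sigma V^T$, where $U\in\R^{m\times k}$ and $V\in\R^{n\times k}$ are independent and Haar, and $\sigma_1\ge\dots\ge\sigma_k>0$ are fixed. With probability at least $0.96$,
\[
d_r(X)\ge\min_{\rank Y\le r}\|X-Y\|_{(q)}\ge c\sqrt{\frac{\log(em/k)}{mn}}\Big(\tau_r+\sigma_{r+1}\sqrt{\log(en/k)}\Big).
\]
\end{theorem}
\begin{proof}
We prove the bound for each of the two terms. Put $\rho_1=c\sqrt{\log(em/k)/m}$ and $\rho_2=c\sqrt{\log(en/k)/n}$. With probability at least $0.98$, we have $\|Uy\|_{(q)}\ge\rho_1\|y\|$ and $\|Vy\|_{(q)}\ge\rho_2\|y\|$ for all $y$. For $U$, this follows from Lemma~\ref{l:frame} with $p=m$ and \eqref{e:nu} when $m\ge C_0k$, and from $\|Uy\|_{(2)}=\|y\|/\sqrt m$ otherwise. The same argument applies to $V$.

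Given $Y$, Lemma~\ref{l:bu} yields $x\perp\col Y$, of norm at most $2/\rho_1$ in the dual of $\|\cdot\|_{(q)}$, such that $z=U^Tx$ is a unit vector supported on the first $r+1$ coordinates. Then
\[
\frac2{\rho_1}\|X-Y\|_{(q)}\ge\|(X-Y)^Tx\|_{(q)}=\|V\Sigma z\|_{(q)}\ge\rho_2\sigma_{r+1}.
\]
This gives the second term, and also the first if $\tau_r^2<12\sigma_{r+1}^2$. If $m/k\le(C_0+1)^6$, the first term follows from $\|X-Y\|_F\ge\tau_r$. In the remaining case, put $K=\lfloor(m/k)^{1/6}\rfloor$ and apply Lemmas~\ref{l:frame} and~\ref{l:key} to the first $p=Kk$ rows. Restricting to these rows increases $\|\cdot\|_{(q)}$ by a factor of at most $(m/p)^{1/q}\le e$, and $\log K\asymp\log(em/k)$.
\end{proof}

\section{Lower bound based on counting}\label{s:count}

The logarithms in Theorem~\ref{t:haar} involve $k$, while those in \eqref{e:eps} involve $r$. For $r\ll k$, sparse matrices supply the missing $\log(k/r)$. Their spectral norm is controlled by a theorem of Marcus, Spielman and Srivastava.

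\begin{theorem}[\cite{MSS}]\label{t:mss}
If a $0/1$ matrix has exactly $s$ ones in every row and column, then its entries can be given signs so that its spectral norm is at most $2\sqrt s$.
\end{theorem}

Counting sparse supports is also the strategy of \cite{LN}, and the comparison with a reference measure below follows \cite[Lemma~3.1]{AK}. Since the factors of an arbitrary rank-$r$ approximant need not have short rows, we replace Euclidean balls by convex bodies adapted to the factors.

\begin{lemma}\label{l:sparse}
Let $J\ge C_0$, $n=sJ$ and $1\le r\le s\log(J)/200$, with integer $J,s,r$. There is $Z\in\R^{n\times n}$ with $\|Z\|_2\le2\sqrt s$ and $d_r(Z)>1/15$.
\end{lemma}
\begin{proof}
A \emph{pattern} is the support of an $s\times s$ block matrix whose blocks are $J\times J$ permutation matrices. Each pattern has $h=ns$ positions, and there are $(J!)^{s^2}\ge(J/e)^h$ patterns. Suppose that the lemma fails. By Theorem~\ref{t:mss}, every pattern then has a matrix $Y$ of rank at most $r$ with $|Y(i,j)|\in[14,16]$ on the pattern and $|Y(i,j)|\le1$ elsewhere.

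Put $\theta=J^{-1/4}$. For a matrix $A$ with rows $a_i^T$, let $f_A(\xi)$ be the mean of $(|a_i^T\xi|-1)_+$ over $i$. This function is even and convex, and it bounds the fraction of indices $i$ with $|a_i^T\xi|\ge2$. Write $Y=AB^T$ with $A^TA=nI_r$. The rows $b_j^T$ of $B$ satisfy $\|b_j\|\le2$ and $f_A(b_j)\le15/J\le\theta$.

\emph{There are few essentially different functions $f_A$.} Use Maurey's sampling argument: form $\hat A$ from $p=\lceil576r/\theta^2\rceil$ independent uniformly chosen rows of $A$. The symmetrization and contraction inequalities \cite{LT} give
\[
\E\sup_{\|\xi\|\le2}|f_{\hat A}(\xi)-f_A(\xi)|\le8\sqrt{r/p}\le\theta/3.
\]
Fix a sample for which the supremum is at most $\theta/3$. Since $f_A\le2$ on this ball, $\hat A$ has norm at most four in the norm $\sup_{\|\xi\|\le2}\|\hat A\xi\|_1/p$ on $\R^{p\times r}$. Partition the ball of radius four into $(C/\theta)^{pr}$ sets of diameter at most $\theta/3$. For large $J$ this number is at most $e^{nr}$, because $r\le s\log J$. The matrices $A$ thus fall into at most $e^{nr}$ classes, within which the functions $f_A$ differ by at most $\theta$ on $\|\xi\|\le2$.

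Choose a representative $A_0$ of each class, and put
\[
Q=\{\xi:\|\xi\|\le2,\ f_{A_0}(\xi)\le2\theta\}.
\]
This is a symmetric convex body. For the class of $A$, it contains every $b_j$, and $f_A\le3\theta$ on it.

\emph{A random perturbation of the factors still detects the pattern.} Let $\tilde B$ have rows $\tilde b_j=b_j+\xi_j$, with $\xi_j$ independent and uniform in $Q$. Almost surely $\tilde B$ has rank $r$, so
\[
Q'=\{a:f_{\tilde B}(a/2)\le\sqrt\theta\}
\]
is a symmetric convex body. The mean of $f_{\tilde B}(a_i/2)$ over $i$ equals the mean of $f_A(\tilde b_j/2)$ over $j$, which is at most $3\theta$. Hence $a_i\in Q'$ for all but $3\sqrt\theta\,n$ indices.

Take independent uniform $\zeta_i\in Q'$. Set $\tilde a_i=a_i+\zeta_i$ if $a_i\in Q'$, and $\tilde a_i=\zeta_i$ otherwise. As $\tilde a_i\in2Q'$, the set
\[
\Omega=\{(i,j):|\tilde a_i^T\tilde b_j|\ge8\}
\]
has at most $\sqrt\theta\,n^2$ elements. A position $(i,j)$ of the pattern lies in $\Omega$ unless $a_i\notin Q'$, or $|a_i^T\xi_j|\ge2$, or $|\zeta_i^T\tilde b_j|\ge4$.

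For a uniform position of the pattern, both $i$ and $j$ are uniform. The $\xi_j$ are identically distributed, and so are the $\zeta_i$ given $\tilde B$. The three exceptions therefore have total probability at most $3\sqrt\theta+3\theta+\sqrt\theta\le1/4$. By Markov's inequality, $\Omega$ contains at least half of the pattern with probability at least $1/2$.

\emph{Comparison with a law that ignores the pattern.} Choose a class uniformly, then independent uniform $\tilde b_j\in2Q$, and then independent uniform $\tilde a_i\in2Q'$, where $Q'$ is defined from $\tilde B$ as before. The previous law of the vectors $\tilde a_i,\tilde b_j$ is at most $e^{nr}4^{nr}$ times this one. Under the new law we still have $|\Omega|\le\sqrt\theta\,n^2$, and $\Omega$ contains at least half of any given pattern with probability at least $\frac12(4e)^{-nr}$.

On the other hand, a fixed set of this size contains at least half of no more than $2^h\theta^{h/4}n^{2h}/h!\le(2eJ\theta^{1/4})^h$ patterns. Averaging over the patterns gives, for large $J$,
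\[
\tfrac12(4e)^{-nr}\le(2e^2J^{-1/16})^{ns}\le J^{-ns/32}.
\]
Hence $r\ge s\log(J)/128$, a contradiction.
\end{proof}

It remains to place the two kinds of examples inside matrices with the prescribed parameters.

\begin{lemma}\label{l:embed}
Let $k_0\le k\le M\le m$, and fix $C_1\ge1$. Let $U_0\in\R^{p\times k_0}$ be an isometry. Assume either that $p=k_0$, or that $p\le k_0M/(4k)$ and the squared row norms of $U_0$ are at most $C_1k_0/p$. Then there is an isometry $U\in\R^{m\times k}$ with squared row norms at most $2k/M$ whose first $p$ rows are $\lambda[U_0\ 0]$, where $\lambda^2\ge kp/(C_1Mk_0)$.
\end{lemma}
\begin{proof}
If $p=k_0$, stack $t=\lfloor M/k\rfloor$ copies of $t^{-1/2}\diag(U_0,I_{k-k_0})$. Otherwise $M\ge4k$. Put $\lambda^2=kp/(C_1Mk_0)\le1$ and $A=\lambda[U_0\ 0]$, and stack $t=\lceil M/(2k)\rceil$ copies of $t^{-1/2}(I-A^TA)^{1/2}$ below $A$. This uses $p+tk\le M/4+M/2+k\le M$ rows. In both cases, fill the remaining rows with zeros.
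\end{proof}

\begin{theorem}\label{t:lower}
Let $1\le r<k\le\min\{m,n\}$, $M\in[k,m]$ and $N\in[k,n]$. There is a matrix $X\in\R^{m\times n}$ of rank $k$ with $\|X\|_2=1$, $\mcol\le2m/M$ and $\mrow\le2n/N$ such that
\[
d_r(X)\ge c\,\varepsilon_r(k,M,N)\,\frac k{\sqrt{MN}}.
\]
\end{theorem}
\begin{proof}
Assume $M\le N$. Suppose that $U_0\in\R^{p\times k_0}$ and $V_0\in\R^{p'\times k_0}$ satisfy the hypothesis of Lemma~\ref{l:embed} for $M$ and $N$, respectively. The resulting matrix $X=UV^T$ has the required rank, norm and coherences. It contains a multiple of $U_0V_0^T$ as a submatrix, so
\[
d_r(X)\ge\frac{\gamma}{C_1}\,\frac k{\sqrt{MN}},\qquad\gamma=\frac{\sqrt{pp'}}{k_0}\,d_r(U_0V_0^T).
\]
We need a choice with $\gamma\ge c\varepsilon_r$. Write $\ell'(x)=\min\{r,\log(ex/k)\}$.

First take $k_0=\min\{k,2r\}$ and $p=k_0\max\{1,\lfloor\min\{M/(4k),e^r\}\rfloor\}$, and define $p'$ in the same way from $N$. Then $\log(ep/k_0)\asymp\ell'(M)$ and $\log(ep'/k_0)\asymp\ell'(N)$. Let $U_0$ and $V_0$ be independent and Haar. As $p,p'\le e^{2k_0}$, inequality \eqref{e:conc} and a union bound give the required row norms with probability at least $0.9$, for a large absolute $C_1$. By Theorem~\ref{t:haar} with $\Sigma=I$, some such choice satisfies
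\begin{equation}\label{e:first}
\gamma\ge\frac c{k_0}\sqrt{\ell'(M)\big(k_0-r+\ell'(N)\big)}.
\end{equation}
Fix a large absolute constant $C_2$. If $k\le C_2r$, then $\ell'(M)\asymp\ell_-$, $\ell'(N)\asymp\ell_+$, $k_0-r\asymp k-r$ and $k_0^2\asymp rk$. In this case \eqref{e:first} completes the proof.

If $k>C_2r$, then \eqref{e:first} gives $\gamma\ge c\sqrt{\ell'(M)/r}$. For a second choice, apply Lemma~\ref{l:sparse} with $J=\lfloor\sqrt{k/r}\rfloor$ and $s=\lceil200r/\log J\rceil$. Here $2sJ\le k$ and $s\le Cr/\ell(k)$. A square matrix of spectral norm at most one is a corner of an orthogonal matrix of twice its order. Hence $Z/(2\sqrt s)$ is a corner of an orthogonal $U_0\in\R^{k\times k}$. With $V_0=I_k$ we obtain $\gamma\ge c\sqrt{\ell(k)/r}$. Since $r\varepsilon_r^2\le\ell(M)\le\ell'(M)+\ell(k)$, one of the two choices works.
\end{proof}

\begin{remark}
The factors of two in the coherences affect only the constants. The proof of Theorem~\ref{t:upper}, run with $\max\{k,M/2\}$ and $\max\{k,N/2\}$, bounds $d_r$ by $C\varepsilon_r(k,M,N)k/\sqrt{MN}$ on the whole class of matrices in Theorem~\ref{t:lower}.
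\end{remark}

\section{Matrices with random singular vectors}\label{s:random}

For square matrices, Theorem~\ref{t:haar} extends to a two-sided estimate in which the rank of $X$ no longer appears.

\begin{theorem}\label{t:random}
Let $X=U\Sigma V^T$, where $U,V\in\R^{n\times n}$ are independent and Haar, and $\sigma_1\ge\dots\ge\sigma_n\ge0$ are fixed. Let $1\le r<n$ and $L=\log(en/r)$. With probability at least $0.9$,
\[
\frac cn\big(\sqrt L\,\tau_r+L\,\sigma_{r+1}\big)\le d_r(X)\le\frac Cn\big(\sqrt L\,\tau_r+L\,\sigma_{r+1}\big).
\]
\end{theorem}
\begin{proof}
We may assume $\sigma_{r+1}>0$. Write $\tau=\tau_r$ and $\Theta=\tau+\sqrt L\,\sigma_{r+1}$.

\emph{Upper bound.} Put $\eta=C\sqrt{\min\{r,L\}/r}$. Call a subspace $W\subset\R^n$ \emph{good} if $\|x\|\le\eta\|x\|_1$ for all $x\perp W$. A random $r$-dimensional subspace is good with probability at least $0.99$. This is the estimate of \cite{GG}. It is trivial for $r<40$, and otherwise it follows from Lemma~\ref{l:section} applied to the coordinate vectors.

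Let $W$ be good, let $Z$ have rows $z_1^T,\dots,z_n^T$, and let $t\ge0$. Then some $Z_0$ with $\col Z_0\subset W$ makes every row of $Z-Z_0$ have norm at most
\begin{equation}\label{e:clip}
t+\eta\Big(\sum_j(\|z_j\|-t)_+^2\Big)^{1/2}.
\end{equation}
Indeed, by duality it suffices to bound $\sum_j\psi_j^Tz_j$ for matrices $\Psi$ with columns in $W^\perp$ and rows satisfying $\sum_j\|\psi_j\|\le1$. Goodness and Minkowski's inequality give $\|\Psi\|_F\le\eta$, and \eqref{e:clip} follows by Cauchy--Schwarz.

Split $X=U'\Sigma'V'^T+U''\Sigma''V''^T$ after the $r$th singular value. Apply \eqref{e:clip} with $W=\col V'$, $Z=V''\Sigma''$ and $t=(\tau+C\sqrt L\,\sigma_{r+1})/\sqrt n$. Integrating \eqref{e:conc} on the sphere gives $\E(\|z_j\|-t)_+^2\le C\sigma_{r+1}^2r/n^2$. So, with probability at least $0.98$, we have $V''\Sigma''=V'Q+R$, where the rows of $R$ have norm at most $C\Theta/\sqrt n$. Fix such $V,Q,R$. Then
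\[
X=(U'\Sigma'+U''Q^T)V'^T+U''R^T.
\]
The space $W=\col(U'\Sigma'+U''Q^T)$ is uniformly distributed and has dimension $r$. Each column of $U''R^T$ is a uniform unit vector $u$ times a fixed number of size at most $C\Theta/\sqrt n$.

For $t=C\sqrt{L/n}$, the 1-Lipschitz function $\big(\sum_i(|u(i)|-t)_+^2\big)^{1/2}$ has mean at most $C\sqrt{r/n}$. By \eqref{e:conc} and $\log n\le r+L$, with probability at least $0.99$ it is at most $C\sqrt{(r+L)/n}$ for all $n$ columns. Also $\eta\sqrt{r+L}\le C\sqrt L$. If $W$ is good, \eqref{e:clip} now places every column of $X$ within $C\sqrt L\,\Theta/n$ of $W$ in the maximum norm. The total failure probability is at most $0.04$.

\emph{Lower bound.} We choose a small constant $c_0$ below. We may then assume that $\kappa=n/r$ exceeds a large constant, since otherwise $d_r(X)\ge\tau/n$ suffices. Split $X=X_1+X_2$ after $k_1=\lceil\sqrt{nr}\rceil$ singular values. Then
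\begin{equation}\label{e:far}
\|X_2\|_2^2\le\frac{\tau^2}{k_1-r}\le\frac{2\tau^2}{r\sqrt\kappa}.
\end{equation}

Suppose first that $\|X_2\|_F\le c_0\Theta$, and put $q=2L$. An entry of $X_2$ is a bilinear form in two independent uniform unit vectors. Applying \eqref{e:conc} to each of them and using \eqref{e:far}, we get
\[
\big(\E\|X_2\|_{(q)}^q\big)^{1/q}\le\frac{C\sqrt q}n\big(\|X_2\|_F+\sqrt q\,\|X_2\|_2\big)\le Cc_0\frac{\sqrt L\,\Theta}n.
\]
By Markov's inequality, $\|X_2\|_{(q)}$ is at most $100$ times the right-hand side with probability at least $0.99$. Since $L/3\le\log(en/\rank X_1)\le L$, Theorem~\ref{t:haar} gives $\|X_1-Y\|_{(q)}\ge c(1-c_0)\sqrt L\,\Theta/n$ for all $Y$ of rank at most $r$. For small $c_0$, the triangle inequality proves the lower bound with probability at least $0.95$.

Now suppose that $\|X_2\|_F>c_0\Theta$. Let $h=\lceil n\kappa^{-1/4}\rceil$, and let $\Phi(E)$ be the mean of $\nu_h$ over the columns of $E$. This norm satisfies $\Phi(E)\le\|E\|_{\max}$ and $\Phi(E)\le\kappa^{1/8}\|E\|_F/n$. Each column of $X_2$ is a uniform unit vector $u$ times an independent length of mean at least $c\|X_2\|_F/\sqrt n$. Lemma~\ref{l:frame} with $k=h$ and $p=m=n$ gives $\E\nu_h(u)\ge c\sqrt{L/n}$. Therefore
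\[
\E\Phi(X_2)\ge cc_0\sqrt L\,\Theta/n.
\]
By \eqref{e:far}, for any fixed $F$ the function $\Phi(F+X_2)$ is Lipschitz in each of $U$ and $V$ with constant $\lambda=2\tau/(n\sqrt r\,\kappa^{1/8})$. In particular, $\Phi(X_2)$ has variance at most $C\lambda^2$.

Condition on $V$ and the first $k_1$ columns of $U$, and let $\bar\Phi$ be the conditional mean of $\Phi(X_2)$. By Chebyshev's inequality, $\bar\Phi\ge\E\Phi(X_2)-\tau/n$ with probability at least $0.99$. Conditionally, $X_1$ is fixed and $X_2$ is symmetrically distributed, so $\Phi(F+X_2)$ has mean at least $\bar\Phi$ for every fixed $F$. Inequality \eqref{e:conc} on $O(n-k_1)$ then gives the conditional bound
\begin{equation}\label{e:two}
\Pr\{\Phi(F+X_2)<\bar\Phi-\tau/n\}\le2\exp(-cnr\kappa^{1/4}).
\end{equation}

If $\rank Y\le r$ and $\|X-Y\|_{\max}\le\sqrt L\,\tau/n$, then $Y-U'\Sigma'V'^T$ has rank at most $2r$ and Frobenius norm at most $2\sqrt L\,\tau$. By \eqref{e:net}, such matrices have a Frobenius $\kappa^{-1/8}\tau$-net with at most $\exp(Cnr\log\kappa)$ elements $Y'$. Take a union bound in \eqref{e:two} over $F=X_1-U'\Sigma'V'^T-Y'$. With probability at least $0.98$, every such $Y$ satisfies
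\[
\|X-Y\|_{\max}\ge\Phi(X-Y)\ge\big(cc_0\sqrt L\,\Theta-3\tau\big)/n.
\]
Since $L$ is large and $c_0\Theta\le\tau\le\Theta$, the lower bound follows.
\end{proof}

For a product $X$ of an $n\times k$ Haar isometry and the transpose of an independent one, and any $1\le r<k\le n$, Theorem~\ref{t:random} gives
\begin{equation}\label{e:prod}
d_r(X)\asymp\frac1n\sqrt{L\,(k-r+L)}.
\end{equation}
In particular, a random orthogonal matrix has $d_r(X)\asymp\sqrt{(n-r)\log(en/r)}/n$.

\section{Discussion}

Our results have three consequences. First, they locate the accuracy at which compression stops being guaranteed. Theorem~\ref{t:bud} requires $\varepsilon\ge\sqrt{C\log(4mn)/k}$. Taking $r=k-1$ in \eqref{e:eps} shows that the true threshold in \eqref{e:form} is $\varepsilon\asymp\sqrt{\ell_-\ell_+}/k$, which is quadratically smaller.

Second, they support the phase transition observed numerically in \cite{Bud}. For $r\le k/2$, the optimal $\varepsilon$ depends on the matrix only through the logarithm $\ell_-$. For $r>k/2$, it follows a square-root law in $k-r$ until $k-r$ falls to $\ell_+$. Formula \eqref{e:prod} gives the exponent $1/2$ for the class where the experiments suggested $(k-r)^{0.45}$. Our constants are large, so the agreement at the matrix sizes used there is only qualitative.

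Third, they show when both coherences enter the optimal $\varepsilon$. For $k-r\ge\ell_+$, only the smaller of $m/\mcol$ and $n/\mrow$ matters. For smaller $k-r$, both logarithms are necessary.

We have not found the sharp constants, the worst case when both the coherences and a non-flat spectrum are prescribed, or the rectangular form of Theorem~\ref{t:random}. Nor do our results determine the order of $d_r(I_n)$ for $r\ll n$.

\end{document}
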